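# When Is Hypergraph Partitioning Optimal among All Algorithms for Sparse Matrix-Matrix Multiplication?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fine-grained hypergraph model of sparse matrix-matrix multiplication (SpGEMM) describes the communication of classical algorithms, which form and sum the nontrivial products. We compare it with *all* algorithms over a finite field, including Strassen-like, nonlinear, and randomized ones. The nonzero structures and the data distribution are arbitrary but known in advance, and we measure bandwidth cost.

Consider a $p$-processor fat-tree whose subtrees of $s$ processors have bandwidth $s^\gamma$. We give a deterministic procedure, running in time nearly linear in $p$ and the size of the hypergraph, whose partition is within a factor $O(\rho)$ of every algorithm on every instance. Here $\rho=1$ for $\gamma<2/3$, $\rho=(\log p)^{2/3}$ for $\gamma=2/3$, and $\rho=p^{\gamma-2/3}$ for $\gamma>2/3$. This factor is best possible whenever $\gamma<2/\omega$, where $\omega$ is the matrix multiplication exponent. It follows that hypergraph partitioning is optimal on a torus, on all instances and up to polylogarithmic factors, if and only if the torus has dimension at most three.

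We also show that, over large fields, a coarse-grained model determines up to a logarithmic factor the cost of the best deterministic sequential algorithm that writes nothing but its output.

## 1. Introduction

The running time of SpGEMM is usually governed by data movement, and the amount of movement needed varies greatly with the positions of the nonzeros. Ballard, Druinsky, Knight, and Schwartz [2016a] captured this dependence in a hypergraph. Its partitions correspond to parallel algorithms, and its cuts give their communication costs.

Their characterization has two limitations. First, it covers only classical algorithms. An algorithm that uses cancellation, sends coded messages, or tolerates errors need not respect any cut, and for dense matrices Strassen's algorithm does communicate less. Second, the characterization is a minimum over all partitions, so it yields neither a computable lower bound nor an efficient way to find a good algorithm.

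In this paper we ask how far the best partition can be from the best algorithm of any kind, one instance at a time. The answer depends on the geometry of the network. We consider fat-trees in which $s$ neighboring processors share an outside link of bandwidth $s^\gamma$. The case $\gamma=1$ gives the objective of Ballard et al. The case $\gamma=2/3$ is the ratio of surface to volume in three-dimensional space. Throughout,

$$
\rho=\begin{cases}1 & \text{if } \gamma<2/3,\\ (\log p)^{2/3} & \text{if } \gamma=2/3,\\ p^{\gamma-2/3} & \text{if } \gamma>2/3.\end{cases}
$$

Our main result, Theorem 5.5, holds for all nonzero structures, all data distributions, and all finite fields. It finds, in nearly linear time, a partition whose bandwidth cost is at most $O(\rho)$ times that of any algorithm. Thus for $\gamma<2/3$ no algebraic technique saves more than a constant factor on any instance. A variant respects a bound on the multiplications per processor, up to a factor $1+\epsilon$ and an additive 2. It comes within $O(\rho)$ of the best partition that meets the bound.

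We define the models in Sec. 3. In Sec. 4.1 we show that a matching among the nonzeros bounds the traffic of any algorithm across any cut. In Sec. 4.2 we use the same idea for sequential algorithms that never write intermediate results to slow memory. The partition is constructed in Sec. 5. A greedy rule attains all the matching bounds at once, provided that switches may compute. We then move the switches' work to the processors, using a converse of the Loomis–Whitney inequality. This step is the source of the exponent $2/3$.

In Sec. 6 we show that $\rho$ is the exact worst-case gap for all $\gamma<2/\omega$, a range that includes $\gamma\le 5/6$. We then treat tori and fully connected machines. For $\gamma\ge 2/\omega$ we do not determine the exact gap.

## 2. Related Work

Hong and Kung [1981] and Irony, Toledo, and Tiskin [2004] proved communication lower bounds for classical matrix multiplication. Ballard et al. [2016a] made such bounds tight for each sparse instance, up to a logarithmic factor, in terms of optimal hypergraph partitions. Dinh et al. [2026] recently obtained computable instance-specific bounds from entropy inequalities. Both sparse analyses exclude Strassen-like algorithms. Ballard et al. [2016b] bounded the contention of given algorithms, both classical and fast, on tori and fat-trees. The special role of dimension three for dense classical multiplication already appears there.

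Lower bounds against unrestricted algorithms are known for dense matrices. Savage [1981] proved them for VLSI, and Abrahamson [1991] for branching programs, following Borodin and Cook [1982]. Gupta, Suomela, and Vahidi [2026a] proved a tight bound for thin dense products under any balanced distribution. They fix one input so that entries of the other appear in the output. Our two-party argument combines this kind of restriction with Abelson's [1980] use of the rank of mixed derivatives and with the discrepancy bound for inner product [Chor and Goldreich 1988]. We know of no earlier bound against unrestricted algorithms that is tight for every nonzero structure.

Vertex covers, which are dual to matchings, have been used to reduce communication for a given distribution in sparse matrix-vector multiplication [Kayaaslan et al. 2018] and in sparse-times-dense multiplication [SHIRO 2025]. Hu, Koutris, and Blanas [2021] matched cut bounds on tree networks for set intersection, Cartesian product, and sorting. Gupta et al. [2026b] give worst-case upper bounds for uniformly sparse matrices with known structure.

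The worst-case load $N/p^{2/3}$ for triangle problems on $N$ edges is known up to logarithmic factors [Koutris et al. 2016]. Pagh and Silvestri [2014] gave a randomized cache-oblivious counterpart. Our Lemma 5.3 is a deterministic version that holds at all scales, balances the multiplications exactly, and loses only a constant.

## 3. Models for SpGEMM

### 3.1 Notation and Assumptions

We follow the notation of Ballard et al. [2016a]. An instance consists of index sets $S_A$, $S_B$, and $S_C$, whose elements we call *nonzeros*. The inputs $a_{ik}$, for $(i,k)\in S_A$, and $b_{kj}$, for $(k,j)\in S_B$, take arbitrary values in a finite field $\mathbb F_q$. All other entries of $A$ and $B$ are zero. The outputs are the entries $c_{ij}$ of $AB$ with $(i,j)\in S_C$. We allow $S_C$ to be any mask, so ordinary SpGEMM is a special case. A *word* is one field element.

The *multiplications* are the triples $v_{ikj}$ with $(i,k)\in S_A$, $(k,j)\in S_B$, and $(i,j)\in S_C$. Each one *touches* these three nonzeros. We discard untouched nonzeros, and write $F$ and $N$ for the numbers of multiplications and nonzeros. Two nonzeros are *adjacent* if one multiplication touches both.

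For a set $T$ of multiplications, let $\mathrm{nz}(T)$ be the number of nonzeros it touches. The inequality of Loomis and Whitney [1949] implies

$$|T|\le \mathrm{nz}(T)^{3/2}. \tag{1}$$

A *data distribution* gives each nonzero an *owner* among the $p$ processors. *Nearly linear time* means $(F+p)\log^{O(1)}(F+p)$ arithmetic operations, given the list of multiplications. Hidden constants may depend on the fixed parameters $\gamma$ and $\epsilon$.

### 3.2 Machines and Algorithms

Fix $\gamma\in[0,1]$ and $p=2^H\ge2$. The *fat-tree* [Leiserson 1985] is a complete binary tree whose leaves are processors and whose internal nodes are switches. A node $z$ has $s_z$ leaves below it. *Link $z$* joins $z$ to its parent and has bandwidth $s_z^\gamma$. We write $u\preceq z$ if $u$ lies in the subtree of $z$.

**Definition 3.1.** An *algorithm* runs for finitely many synchronous steps, subject to the following rules.

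1. All nodes know the nonzero structures, the distribution, and a shared random string. Each input value is initially known only to its owner.
2. Each word that a node sends is an arbitrary function of everything the node has seen.
3. Whether a link carries a word in a given step, and in which direction, is determined by the random string and the words that the link carried earlier.
4. On every input, with probability at least $2/3$, all outputs are produced correctly by their owners.

The *cost* is the maximum, over inputs, random strings, and links, of the number of words that the link carries divided by its bandwidth. We write $\mathrm{OPT}$ for the least cost of an algorithm.

Rule 3 is the usual convention of communication complexity. It prevents free signaling by silence, so an algorithm whose message pattern depends on the values must pay for its headers. Our lower bounds allow switches to compute, while our algorithms use them only to forward words.

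### 3.3 Fine-Grained Hypergraph Model

The fine-grained hypergraph has a vertex for each multiplication and each nonzero. It has a net for each nonzero, containing that nonzero's vertex and the multiplications touching it. The distribution already assigns the nonzero vertices, so a *partition* $\pi$ assigns the multiplications to processors.

**Definition 3.2.** Let $Q_z(\pi)$ be the set of nets with vertices on both sides of link $z$, and let

$$\mathrm{cut}(\pi)=\max_z |Q_z(\pi)|/s_z^\gamma .$$

For an integer $W\ge F/p$, let $\mathrm{CUT}_W$ be the least cut of a partition with at most $W$ multiplications per processor. Let $\mathrm{CUT}=\mathrm{CUT}_F$.

For $\gamma=1$ the maximum is attained at a processor, and we recover the objective of Ballard et al. [2016a, Sec. 4.1]. As they observe, a classical algorithm must send a word across a cut for each net that is cut. Its cost is therefore at least $\mathrm{cut}(\pi)$.

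**Lemma 3.3.** *Every partition $\pi$ is realized by a classical algorithm with $O(\log p)$ rounds of messages and cost at most $4\,\mathrm{cut}(\pi)$.*

*Proof.* Fix a net, and call the processors holding its vertices *terminals*. A switch is *branching* if both its children have terminals below them. Join each terminal and each branching switch to its nearest branching proper ancestor, if there is one. The resulting tree has degree at most 3 and depth at most $H$.

Simulate each branching switch on the rightmost terminal below its left child. No terminal simulates more than one switch. Along this tree, broadcast the nonzero from its owner if it is an input, or sum toward its owner if it is an output. Each edge carries one word.

If the net is not in $Q_z$, no word crosses link $z$. Otherwise, exactly one edge leaves the tree's nodes that lie in the subtree of $z$. The only other node that can be simulated below $z$ is the one simulated by the rightmost terminal there, and it has at most three edges. So at most four words cross. ∎

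## 4. Communication Lower Bounds

### 4.1 Parallel Lower Bound

**Definition 4.1.** For disjoint sets $X,Y$ of nonzeros, let $\nu(X,Y)$ be the size of a maximum matching of elements of $X$ with adjacent elements of $Y$. Let $\nu_z=\nu(X,Y)$, where $X$ is the set of nonzeros owned below $z$ and $Y$ is its complement. Let

$$\lambda=\max_z \nu_z/s_z^\gamma .$$

Every partition has $|Q_z|\ge\nu_z$. Indeed, a multiplication touching a matched pair lies on the opposite side of link $z$ from one of the two owners. We now extend this bound, up to a constant, to all algorithms.

**Lemma 4.2.** *Let $G$ be an $m\times m$ matrix whose diagonal entries are uniform in $\mathbb F_q$, independent of each other and of the remaining entries. Then $\mathbb E[\operatorname{rank}G]\ge m/2$ and $\Pr[\operatorname{rank}G<m/2]\le 2^mq^{-m/2}$.*

*Proof.* Fix the off-diagonal entries and reveal the diagonal in order. Consider the step from the leading submatrix of order $l-1$ to that of order $l$.

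At most one value of the new diagonal entry leaves the rank unchanged. If two did, both versions of the last column would lie in the span of the first $l-1$ columns, and hence so would the $l$th unit vector. Those columns alone would then have larger rank than the previous submatrix, a contradiction.

Each step thus fails to raise the rank with conditional probability at most $1/q\le1/2$. This gives the first claim. A union bound over the set of failing steps gives the second. ∎

**Lemma 4.3.** *Suppose that Alice owns the nonzeros in $X$ and Bob owns the remaining nonzeros $Y$. Any public-coin protocol that computes the outputs at their owners with error probability at most $1/3$ exchanges at least $\nu(X,Y)/24$ words in the worst case.*

*Proof.* Let $\nu=\nu(X,Y)\ge1$, and suppose that the protocol exchanges at most $L$ words. Give the owner of each $c_{ij}$ an extra variable $w_{ij}$, and consider

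$$\Phi=\sum_{(i,j)\in S_C}w_{ij}c_{ij}=\sum_{v_{ikj}}a_{ik}b_{kj}w_{ij}.$$

After a correct run, $\Phi$ is the sum of a value known to Alice and a value known to Bob. We use only this property, which is symmetric in the three arrays $a$, $b$, and $w$.

Each matched pair involves two of the arrays. By symmetry, assume that $m\ge\nu/3$ pairs involve $a$ and $w$. Set all other variables of these two arrays to zero. Let $x,y\in\mathbb F_q^m$ list Alice's and Bob's variables in the $m$ pairs, in matching order. For fixed $b$,

$$\Phi=\Phi_1(x)+\Phi_2(y)+x^TGy .$$

The entry of $G$ joining $a_{ik}$ and $w_{ij}$ is $b_{kj}$, or zero if $(k,j)\notin S_B$. All other entries of $G$ are zero.

Thus $G$ is block diagonal, with one block for each row index $i$ and each choice of the party that holds the $a$-variables. Every block is a submatrix of $B$ or of $B^T$, with rows and columns reordered so that its diagonal positions belong to $S_B$. Choose $b$ uniformly and apply Lemma 4.2 to each block. By linearity of expectation, we can fix $b$ so that $r=\operatorname{rank}G\ge m/2$.

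Now let $x$ and $y$ be uniform, and fix the coins so that the protocol is correct with probability at least $2/3$. Its transcripts divide the pairs $(x,y)$ into at most $q^L$ rectangles. On a rectangle $R$, the protocol predicts $x^TGy$ by an expression $f_R(x)+g_R(y)$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The matrix $(\chi(x^TGy))_{x,y}$ has spectral norm $q^{m-r/2}$. By Cauchy–Schwarz,

$$
\frac13\le\Big|q^{-2m}\sum_R\sum_{(x,y)\in R}\chi\big(x^TGy-f_R(x)-g_R(y)\big)\Big|
\le q^{-m-r/2}\sum_R|R|^{1/2}\le q^{(L-r)/2}.
$$

Hence $r\le L+3$, and so $\nu\le6L+18$.

It remains to show that $L\ge1$. Since $\nu\ge1$, some multiplication has an input and an output with different owners. Set its other input to 1 and all remaining inputs to 0. The output then equals an input that its owner does not hold, so some communication is needed. ∎

**Theorem 4.4.** *For every instance and distribution, $\mathrm{OPT}\ge\lambda/24$.*

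*Proof.* For each link $z$, let Alice simulate the subtree of $z$ and let Bob simulate the rest. Apply Lemma 4.3. ∎

The same argument applies to any cut in any network. For prime $q$, it also applies to exact multiplication of integer matrices with entries in $[0,q)$, since the outputs can be reduced modulo $q$.

### 4.2 Sequential Lower Bound

A sequential algorithm is *spill-free* if it accesses slow memory only to read inputs and to write each output once. Its entire state, including its program counter, consists of $M$ words. Its next operation is an arbitrary function of its state, and its next state is an arbitrary function of its state and the value read, if any. We consider deterministic algorithms that are always correct. The cost is the worst-case number of reads and writes.

The relevant hypergraph is the monochrome-$C$ coarsening of Ballard et al. [2016a, Sec. 5.2], which keeps together all multiplications of one output. For $E\subseteq S_C$, let $T_E$ be the set of multiplications touching $E$. Define

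$$\mathrm{MONO}(M)=\min\sum_E \mathrm{nz}(T_E),$$

where the minimum is over partitions of $S_C$ into groups $E$ of size at most $M$.

A classical spill-free algorithm attains this cost with $3M+O(1)$ words when $q\ge N^2$. It keeps one group in fast memory and, for each $k$ in turn, reads the entries $a_{ik}$ and $b_{kj}$ that the group needs. Splitting groups shows that a constant factor in $M$ changes $\mathrm{MONO}(M)$ by only a constant factor.

**Lemma 4.5.** *Let $q\ge100N^2$. Every spill-free algorithm has an input on which it reads every input entry and on which the following holds. In each time interval, the set $X$ of inputs not read and the set $Y$ of outputs written satisfy $\nu(X,Y)<16M$.*

*Proof.* Call an input *regular* if, for every $m$ and every $m$ nonzeros of $A$ or of $B$ in distinct rows and columns, the submatrix on those rows and columns has rank at least $m/2$. By Lemma 4.2, the fraction of inputs that are not regular is at most $\sum_{m\ge1}(2N/\sqrt q)^m\le1/4$.

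Call an input *exposed* if there are a time interval and a set $Z$ of $4M$ input positions not read during it, such that the values outside $Z$ and the outputs written in the interval determine the values on $Z$. An exposed input can be recovered from $Z$, the values outside $Z$, and the state at the start of the interval. To do so, run the algorithm from that state until it halts or tries to read from $Z$. The fraction of exposed inputs is therefore at most $q^MN^{4M}q^{-4M}\le q^{-M}<1/2$.

Fix an input that is regular and not exposed. All its entries are nonzero, so changing any one of them changes an output. Hence all are read.

Suppose that some interval has a matching of size $16M$. Then $8M$ pairs have their inputs in one matrix, say $A$. With all other inputs fixed, the map from these inputs to their matched outputs is affine. Its matrix is block diagonal by rows of $A$, and regularity gives it rank at least $4M$. Any $4M$ independent columns give a set $Z$ that exposes the input, a contradiction. ∎

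**Theorem 4.6.** *If $q\ge100N^2$, every deterministic spill-free algorithm with $M$ words of state has cost $\Omega(\mathrm{MONO}(M)/\log N)$.*

*Proof.* Let $Q\ge N$ be the cost on the input of Lemma 4.5. Let $U$ be the set of outputs not yet grouped, initially $S_C$. While $|U|\ge32M$, choose $\lfloor|U|/(32M)\rfloor$ disjoint intervals, each writing exactly $32M$ outputs of $U$.

In each interval, take a maximal matching between these outputs and the unread inputs. At least $16M$ of the outputs are unmatched. Every input adjacent to an unmatched output is either matched or read in the interval. Divide the unmatched outputs into at most 32 groups of size at most $M$. For each group $E$, the number $\mathrm{nz}(T_E)$ is at most the number of reads in the interval plus $17M$. This is at most the length of the interval.

One pass therefore contributes at most $32Q$ and removes at least a quarter of $U$. After $O(\log N)$ passes, the remaining outputs form at most 32 groups, each contributing at most $N$. ∎

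For dense $n\times n$ matrices and $M\le n^2$, we have $\mathrm{MONO}(M)=\Theta(n^3/\sqrt M)$. Theorem 4.6 thus extends Abrahamson's [1991] tradeoff to every nonzero structure, at the price of a logarithm and a large field.

## 5. Attaining the Parallel Lower Bound

### 5.1 Placing Multiplications in the Tree

We first allow multiplications to be performed at switches.

**Definition 5.1.** A *placement* assigns a node $\sigma(v)$ to each multiplication $v$ and a connected subgraph $\Gamma(n)$ of the tree to each nonzero $n$. This *region* $\Gamma(n)$ must contain the owner of $n$, and it must contain $\sigma(v)$ for every $v$ touching $n$.

The placement has *width* at most $\tau$ if each link $z$ lies in at most $\tau s_z^\gamma$ regions. It is *$W$-balanced* if, for each node $z$, at most $Ws_z$ multiplications are placed in the subtree of $z$.

**Lemma 5.2.** *The following can be computed in nearly linear time.*

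*(a) A placement in which each link $z$ lies in at most $2\nu_z$ regions.*

*(b) Given $W$, $\epsilon\in(0,1]$, and a positive $t\ge\mathrm{CUT}_W$, a $(1+\epsilon)W$-balanced placement of width at most $6t/\epsilon$.*

*Proof.* (a) Start each region at its owner. For each multiplication, consider its three pairs of nonzeros in turn. If the regions of a pair are disjoint, add the path connecting them to both regions.

At the end, the three regions of each multiplication $v$ intersect pairwise. Since they are subtrees of a tree, they have a common node. Let $\sigma(v)$ be the highest common node, which is the lowest of their three top nodes. Each pair is processed with $O(H)$ lookups along the path between its owners.

Suppose that a pair adds link $z$. Just before this, the two regions lay entirely on opposite sides of the link, and hence so did the owners. Afterwards both regions contain the link, so neither nonzero takes part in adding it again. The pairs that add link $z$ therefore form a matching across it, and there are at most $\nu_z$ of them.

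(b) Let $\deg(n)$ be the number of multiplications touching $n$, and put

$$\Delta_z=\epsilon Ws_z^{1-\gamma}/t .$$

These thresholds do not decrease toward the root. Start $\Gamma(n)$ as the path that rises from the owner of $n$ through all links $z$ with $\deg(n)>\Delta_z$. Then proceed as in (a).

Let $\pi^*$ attain $\mathrm{CUT}_W$, fix a link $z$, and write $s=s_z$. At most $ts^\gamma$ of the nonzeros owned below $z$ lie in $Q_z(\pi^*)$. For the others, $\pi^*$ assigns all their multiplications below $z$, so their degrees sum to at most $3Ws$. Hence link $z$ initially lies in at most

$$ts^\gamma+3Ws/\Delta_z\le4ts^\gamma/\epsilon$$

regions. The greedy phase adds it to at most $2\nu_z\le2ts^\gamma$ more.

Now suppose that $\sigma(v)\preceq z$. One of the three regions of $v$ must lie within the subtree of $z$, since otherwise all three would contain the parent of $z$. The corresponding nonzero is owned below $z$ and has degree at most $\Delta_z$.

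If this nonzero is not in $Q_z(\pi^*)$, then $\pi^*$ assigns $v$ below $z$. This accounts for at most $Ws$ multiplications. The nonzeros in $Q_z(\pi^*)$ account for at most $ts^\gamma\Delta_z=\epsilon Ws$ more. At the root, balance follows from $F\le Wp$. ∎

### 5.2 Ordering Multiplications

In a dense cubic product, a fraction $x$ of the multiplications can be chosen to touch a fraction $O(x^{2/3})$ of the data, and by (1) one cannot do better. We show that every set of multiplications has this much locality at all scales.

**Lemma 5.3.** *There is an absolute constant $\kappa$ with the following property. Any nonempty set $T$ of multiplications can be ordered, in time nearly linear in $|T|$, so that any $m$ consecutive elements touch at most $\kappa\,(m/|T|)^{2/3}\,\mathrm{nz}(T)$ nonzeros.*

*Proof.* Let $n=\mathrm{nz}(T)$. We halve $T$ recursively, so that each set at depth $d$ has $\lfloor|T|/2^d\rfloor$ or $\lceil|T|/2^d\rceil$ elements. Each set consists of a *core* and some *loose* multiplications. Initially all of $T$ is core. We split on the indices $i$, $k$, and $j$ in rotation, and describe a split on $i$.

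Associate with each index $i$ a vector $\mathbf u_i$ of three counts:

- the nonzeros in row $i$ of $A$ touched by the core;
- the nonzeros in row $i$ of $C$ touched by the core;
- the core multiplications with first index $i$.

The polytope

$$\Big\{\theta: 0\le\theta_i\le1,\ \ \sum_i\theta_i\mathbf u_i=\tfrac12\sum_i\mathbf u_i\Big\}$$

is nonempty, and each of its vertices has at most three fractional coordinates. A vertex can be found in linear time by starting from $\theta\equiv1/2$ and eliminating dependencies among four coordinates at a time, as in Beck and Fiala [1981].

Indices with $\theta_i=1$ form the core of the left child, and those with $\theta_i=0$ form the core of the right child. Each child's core has at most half of each of the three counts. The core multiplications with fractional $\theta_i$ become loose.

Three successive splits halve the count for each matrix twice. So a core at depth $d$ touches at most $n_d=4^{-\lfloor d/3\rfloor}n$ nonzeros of each matrix. For fixed $i$, a multiplication is determined by its nonzero in $B$. Hence a split at depth $d$ makes at most $3n_d$ multiplications loose.

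Suppose that the parent had $f$ core and $\ell$ loose multiplications. Each child's core has size between $f/2-3n_d$ and $f/2$. We can therefore distribute the loose multiplications so that the children have sizes $\lfloor(f+\ell)/2\rfloor$ and $\lceil(f+\ell)/2\rceil$. The largest number $\ell_d$ of loose multiplications in a set at depth $d$ then satisfies

$$\ell_{d+1}\le\ell_d/2+3n_d+1/2 .$$

Since $n_d=O(2^{-2d/3}n)$ and $2^{-2/3}>1/2$, we get $\ell_d=O(2^{-2d/3}n+1)$. If $2^d\le|T|$, then $2^{-2d/3}n\ge1$ by (1). Each set at such a depth thus touches at most $3n_d+3\ell_d=O(2^{-2d/3}n)$ nonzeros.

Order $T$ by the leaves of the recursion. Given $m$, take the largest $d$ with $|T|/2^d\ge m$. Any $m$ consecutive elements lie in at most two sets of depth $d$, and $2^{-d}<2m/|T|$. ∎

### 5.3 Moving Multiplications to Processors

**Lemma 5.4.** *Let $W\ge1$ be an integer, $\epsilon\in(0,1]$, and $\tau\ge1$. Given a $(1+\epsilon)W$-balanced placement of width at most $\tau$, we can compute in nearly linear time a partition with cut $O(\rho\tau)$ and at most $(1+2\epsilon)W+2$ multiplications per processor.*

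*Proof.* Let $T_u=\sigma^{-1}(u)$. If $u$ is a switch, the region of any nonzero touched by $T_u$ contains both $u$ and a leaf. It therefore contains one of the at most three links at $u$, and

$$\mathrm{nz}(T_u)\le3\tau s_u^\gamma. \tag{2}$$

Multiplications placed at processors stay there. We say that a multiplication *crosses* link $z$ if its placement and its final processor are on opposite sides of the link. A net can belong to $Q_z$ only if its region contains link $z$ or one of its multiplications crosses that link. So it suffices to show that the multiplications crossing link $z$ touch $O(\rho\tau s_z^\gamma)$ nonzeros.

*Case $\gamma<2/3$.* Choose a constant $R=2^r$ such that

$$\kappa\,(3/(\epsilon R))^{2/3}\le R^{-\gamma}/2 .$$

Call the nodes at heights $H,H-r,H-2r,\dots$ and at height 0 *main* nodes. The *block* of a main switch $u$ consists of $u$ and its descendants strictly above the next main height. Its *successors* are its descendants at that height.

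Put $W'=\lceil(1+2\epsilon)W\rceil\le3W$, and define the free capacity

$$\phi(z)=W's_z-\sum_{u\preceq z}|T_u| .$$

This is an integer between $\epsilon Ws_z$ and $3Ws_z$. We work downward, maintaining that a main node $z$ receives at most $\phi(z)$ multiplications.

At a main switch $u$, let the pool $P_u$ consist of the multiplications received and those placed in its block. Then $|P_u|\le\phi^*$, where $\phi^*$ is the sum of $\phi(z)$ over the successors $z$. Order $P_u$ by Lemma 5.3 and cut it into consecutive runs. Give each successor $z$ a run of length at most $\lceil|P_u|\phi(z)/\phi^*\rceil\le\phi(z)$. In the end, each processor has at most $W'$ multiplications.

If a successor $z$ is a switch, then $u$ has $R$ successors and $\phi(z)/\phi^*\le3/(\epsilon R)$. The run given to $z$ thus touches at most $R^{-\gamma}\mathrm{nz}(P_u)/2+3$ nonzeros, where the 3 accounts for the rounding. The block of $z$ has fewer than $R$ nodes, so (2) gives

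$$\frac{\mathrm{nz}(P_z)}{s_z^\gamma}\le\frac12\cdot\frac{\mathrm{nz}(P_u)}{s_u^\gamma}+3(R+1)\tau .$$

By induction, $\mathrm{nz}(P_u)\le6(R+1)\tau s_u^\gamma$ for every main switch $u$. The multiplications crossing any link $z$ all belong to $P_u$, where $u$ is the nearest main proper ancestor of $z$. Since $s_u\le Rs_z$, they touch $O(\tau s_z^\gamma)$ nonzeros.

*Case $\gamma\ge2/3$.* Here spreading the work evenly would lose a full factor $\log p$ at $\gamma=2/3$. Instead we concentrate it, using a hierarchical form of McNaughton's [1959] wrap-around rule. Put

$$\Lambda=\sum_{h=0}^H2^{(3\gamma/2-1)h},\qquad\text{so that}\qquad\Lambda^{2/3}=\Theta(\rho).$$

Represent each nonempty $T_u$ at a switch by a half-open segment of length

$$V_u=|T_u|+\epsilon Ws_u^{3\gamma/2}/\Lambda .$$

Lay out its multiplications on this segment in the order of Lemma 5.3, with spacing $V_u/|T_u|\ge1$. For all other nodes let $V_u=|T_u|$.

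Put $W'=(1+2\epsilon)W$ and $\phi(z)=W's_z-\sum_{u\preceq z}V_u$. We have $\phi(z)\ge0$, because the placement is balanced and $\sum_{u\preceq z}s_u^{3\gamma/2}\le\Lambda s_z$.

Working downward, we give each node $z$ a list of pieces of segments of distinct proper ancestors. We maintain two invariants:

1. The total length of the list is at most $\phi(z)$.
2. Every piece, except possibly the first and the last, is a whole segment.

The root receives the empty list. A switch $z$ inserts its own segment, if it has one, just after the first piece of its list, or as the only piece if the list is empty. If its children are $z_0$ and $z_1$, the total length is now at most $\phi(z)+V_z=\phi(z_0)+\phi(z_1)$. It gives $z_0$ the initial portion of the list, up to length $\phi(z_0)$, and gives $z_1$ the rest. Both invariants are preserved.

A whole segment holds no more multiplications than its length. A partial piece exceeds its length by at most one. Each processor therefore ends with at most $W'+2$ multiplications.

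The multiplications crossing link $z$ are those in the list of $z$, whose length is at most $W's_z\le3Ws_z$. Put $Y=(3\Lambda s_z/\epsilon)^{2/3}$. By Lemma 5.3 and (2), a partial piece from an ancestor $u$ touches at most

$$\kappa\,(3Ws_z/V_u)^{2/3}\cdot3\tau s_u^\gamma+3\le3\kappa\tau Y+3$$

nonzeros. There are at most two such pieces.

A whole segment in the list has $V_u\le3Ws_z$, which implies $s_u^\gamma\le Y$. These ancestors have distinct heights, so their bounds (2) form a geometric sum of size $O(\tau Y)$. Finally, $Y=O(\rho s_z^{2/3})=O(\rho s_z^\gamma)$. ∎

We can now state the main result.

**Theorem 5.5.** *Fix $\gamma\in[0,1]$ and $\epsilon\in(0,1]$. For every instance, every data distribution, and every finite field, the following hold on the fat-tree.*

*(a) A partition $\pi$ with $\mathrm{cut}(\pi)=O(\rho\lambda)$ can be computed deterministically in nearly linear time. Consequently,*

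$$\lambda/24\le\mathrm{OPT}\le4\,\mathrm{CUT}\le4\,\mathrm{cut}(\pi)=O(\rho)\cdot\mathrm{OPT}.$$

*(b) For any integer $W\ge F/p$, a partition with at most $(1+\epsilon)W+2$ multiplications per processor and cut $O(\rho)\cdot\mathrm{CUT}_W$ can be computed deterministically in nearly linear time.*

*Proof.* (a) If $\lambda=0$, the three nonzeros of each multiplication have a common owner, and we assign the multiplication there. Otherwise some processor has $\nu_z\ge1$, so $\lambda\ge1$. Apply Lemma 5.2(a), and then Lemma 5.4 with $W=F$ and $\tau=2\lambda$. The chain of inequalities follows from Theorem 4.4 and Lemma 3.3.

(b) The case $\mathrm{CUT}_W=0$ is recognized and handled in the same way. Otherwise $1\le\mathrm{CUT}_W\le N$. Run Lemma 5.2(b) with $\epsilon/2$ for each power of two $t\le2N$. Apply Lemma 5.4 to every resulting placement that is $(1+\epsilon/2)W$-balanced, and keep the best partition. One value of $t$ lies in $[\mathrm{CUT}_W,2\,\mathrm{CUT}_W]$, and it gives the bound. ∎

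The procedure in (a) also certifies its answer, because the matchings it records bound $\mathrm{OPT}$ from below.

Part (a) holds for each distribution, so it also holds after minimizing over any family of distributions, such as the memory-balanced ones. Hence, for $\gamma<2/3$, choosing the best distribution for *any* algorithm is a hypergraph partitioning problem up to a constant factor. We do not claim that this choice can be made efficiently.

## 6. Dependence on the Network

### 6.1 Tightness on Fat-Trees

Let $\omega$ be the exponent of matrix multiplication over $\mathbb F_q$. In this subsection constants may also depend on $q$.

Suppose that $\gamma<2/\omega$. By the definition of $\omega$, for a large enough constant $b$ there is a bilinear algorithm for $b\times b$ matrices with $R$ products such that $R$ is a power of two and

$$b^2=R^\beta\qquad\text{for some }\beta\in(\gamma,1).$$

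We pad the algorithm with dummy products if necessary. The following lemma is the standard breadth-first parallelization [McColl and Tiskin 1999; Ballard et al. 2012], with its traffic counted link by link.

**Lemma 6.1.** *Let $s=R^m$, and let $n$ be a multiple of $b^ms$. Suppose that each matrix of a dense $n\times n$ product is evenly distributed over a subtree with $s$ leaves. Then the product can be computed within that subtree, on a fixed schedule, with $O(n^2(s_z/s)^\beta)$ words on each link $z$.*

*Proof.* At stage $d<m$, each subtree with $s/R^d$ leaves holds a product of dimension $n/b^d$. It redistributes the inputs evenly so that corresponding entries of the $b^2$ blocks share a processor. It then forms the $R$ subproblems and spreads each one evenly over one of its $R$ equal subtrees. The results are combined by the reverse procedure.

In stage $d$, each processor sends and receives $O(n^2R^{(1-\beta)d}/s)$ words. Link $z$ is used only when $R^d<s/s_z$, and it serves $s_z$ processors. Summing the geometric series gives the bound. ∎

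**Theorem 6.2.** *Let $2/3\le\gamma<2/\omega$. For all sufficiently large $p$, there are an unmasked instance and a distribution with $N/p$ nonzeros per processor such that $\mathrm{OPT}>0$ and every partition has cut $\Omega(\rho)\cdot\mathrm{OPT}$. This remains true if the partition may use any other distribution with $O(N/p)$ nonzeros per processor.*

*Proof.* Some processor performs at least $F/p$ multiplications. By (1), every partition therefore has

$$\mathrm{cut}(\pi)\ge(F/p)^{2/3}-O(N/p). \tag{3}$$

Both of our instances are block diagonal. Each block is a dense product, distributed evenly over one subtree.

For $\gamma>2/3$, let $s$ be the largest power of $R$ not exceeding $p$. Give each subtree with $s$ leaves one product of dimension $n$, where $n$ is as in Lemma 6.1. Since $\beta>\gamma$, the lemma gives $\mathrm{OPT}=O(n^2/p^\gamma)$. The bound (3) is $\Omega(n^2/p^{2/3})$.

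For $\gamma=2/3$, take a large $L$. For *every* power $s=R^m\le p$, give each subtree with $s$ leaves one product of dimension $\Theta(Ls^{1/3})$, rounded to a multiple of $b^ms$. Then

$$N/p=\sum_s\Theta(L^2s^{-1/3})=\Theta(L^2),\qquad F/p=\Theta(L^3\log p).$$

So (3) is $\Omega(L^2(\log p)^{2/3})$. By Lemma 6.1, link $z$ carries

$$\sum_{s>s_z}O\big(L^2s^{2/3}(s_z/s)^\beta\big)=O(L^2s_z^{2/3})$$

words, because $\beta>2/3$. Hence $\mathrm{OPT}=O(L^2)$.

In both instances some adjacent nonzeros have different owners, so $\mathrm{OPT}>0$. ∎

The bound $\omega<2.376$ [Coppersmith and Winograd 1990] covers all $\gamma\le5/6$. The recent bound $\omega\le9/4$ [OpenAI 2026], stated there over $\mathbb C$, covers $\gamma<8/9$ over any field in which it holds.

For $\gamma\ge2/\omega$, the first construction still gives a gap of $p^{2/\omega-2/3-\delta}$ for every $\delta>0$. Lowering the exponent $\gamma-2/3$ in Theorem 5.5(a), for any $\gamma>2/3$, would therefore prove that $\omega>2$.

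### 6.2 Meshes and Tori

Consider a mesh or torus of fixed dimension $D$ whose sides all have the same length, a power of two. All links have unit bandwidth, and algorithms and costs are as in Definition 3.1.

**Corollary 6.3.** *For every instance and distribution, some classical algorithm is within a factor $O(\log p)$ of every algorithm if $D\le2$, and within $O(\log^{5/3}p)$ if $D=3$. For $D\ge4$, there are instances and distributions on which every classical algorithm is worse than optimal by a factor $\Omega(p^{1/12}/\log p)$.*

*Proof.* Halve the machine recursively, taking the coordinates in rotation. This gives a binary tree of boxes, which we regard as a fat-tree with $\gamma=1-1/D$. A box with $s$ processors has $O(s^\gamma)$ outgoing links. By Lemma 4.3, every algorithm has cost $\Omega(\lambda)$.

Conversely, consider a fixed-schedule fat-tree algorithm of cost $t\ge1$ whose switches only forward. We route it in the manner of Maggs et al. [1997]. For each word and each tree node on its route, choose a uniformly random processor in that node's box. Join consecutive choices by dimension-ordered paths, and erase loops.

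A step along tree link $z$ stays in the box of the parent of $z$. It uses a given mesh link with probability $O(s_z^{-\gamma})$, since $D-1$ random coordinates must take prescribed values. Each mesh link lies in at most $H$ boxes, so its expected load is $O(t\log p)$. Different words are routed independently. By a Chernoff bound and a union bound, some routing has load $O(t\log p)$ on all links.

Theorem 5.5(a) and Lemma 3.3 now give the claims for $D\le3$.

For $D\ge4$, take the instance of Theorem 6.2 with exponent $3/4$. The fast algorithm has cost $O(n^2p^{-3/4})$ on every fat-tree with $\gamma\ge3/4$, and hence cost $O(n^2p^{-3/4}\log p)$ on the mesh. By (3), a classical algorithm moves $\Omega(n^2p^{-2/3})$ words through the at most $2D$ links of some processor. ∎

### 6.3 Fully Connected Machines

Finally, suppose that every pair of processors is linked, and that the cost is the largest number of words that one processor sends and receives. Take $\gamma=1$. A matching across link $z$ splits into matchings across the links of the processors below $z$, so $\lambda=\max_i\nu_i$, where $i$ ranges over processors.

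Lemma 4.3 bounds the cost of every algorithm below by $\lambda/24$. By Theorem 5.5, our partition is within $O(p^{1/3})$ of every algorithm. The factor is constant when the sums are short, as they are for stencil matrices.

**Corollary 6.4.** *If each output is touched by at most $d$ multiplications, then on a fully connected machine a partition within a factor $O(d)$ of every algorithm can be found in nearly linear time.*

*Proof.* Use the placement of Lemma 5.2(a). If a multiplication is placed at a switch, the region of its output contains the link of that output's owner. There are at most $2\sum_i\nu_i\le2p\lambda$ such outputs, and so at most $2dp\lambda$ such multiplications. Deal them evenly among the processors. Then $|Q_i|\le2\lambda+3\lceil2d\lambda\rceil=O(d\lambda)$, and Lemma 3.3 realizes the partition. ∎

## 7. Conclusion

We have compared the hypergraph model of SpGEMM with unrestricted algorithms over finite fields, for known nonzero structures and any given distribution. When bandwidth grows more slowly than the two-thirds power of the number of processors, the model gives the true bandwidth cost up to a constant. A partition attaining it can be found in nearly linear time. At the three-dimensional threshold, the worst-case advantage of unrestricted algorithms is $\Theta((\log p)^{2/3})$, and above the threshold it is polynomial in $p$.

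Several questions remain. On fully connected machines, the exponent of the worst-case gap lies between $2/\omega-2/3$ and $1/3$, and we do not know whether some sparse structure attains $1/3$ regardless of $\omega$. Our lower bounds rely on linear algebra, and analogous bounds over the Boolean and tropical semirings would be useful for graph algorithms. Our procedure also inspects every multiplication, so it pays off only when a structure is reused. It would be valuable to know when a comparable partition can be found from the nonzeros alone.
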